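\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\Dl}{\mathcal{D}_{\mathrm{lin}}}
\newcommand{\Dq}{\mathcal{D}_{\mathrm{quad}}}
\newcommand{\De}{\mathcal{D}_{\mathrm{exp}}}
\newcommand{\defemph}[1]{\textbf{#1}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tow}{tow}

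\title{Convex Tropical Valued CSPs with the Same Polymorphisms\\
Can Be Polynomial, PSPACE-Complete or Tower-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tropical valued constraint satisfaction problem of Fujii, Iwamasa and Kimura asks for the infimum of a maximum of local cost functions. On finite domains its tractability is governed by real-valued polymorphisms, and over the reals it is tractable for linear cost functions. We show that neither result extends to convex functions on the reals. We give three finite languages with exactly the same real-valued polymorphisms, for which deciding whether the optimum is below a given rational is respectively in P, PSPACE-complete and Tower-complete. Their functions are ternary, convex, Lipschitz and computable to any precision in polynomial time; the two non-linear ones are not semialgebraic. Both lower bounds hold for distinguishing the optimum $0$ from $-\infty$. As a by-product, linear programming with additional constraints ``$at^2+bt+c\geq0$ for all integers $t$'' on real unknowns $a,b,c$ is PSPACE-complete.
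\end{abstract}

\section{Introduction}
\subsection{Background}
The \emph{tropical valued constraint satisfaction problem} (TVCSP) is a minimax version of the constraint satisfaction problem (CSP). Fujii, Iwamasa and Kimura~\cite{FIK} obtained it as a special case of their formulation of the CSP in quantaloids. We recall it for cost functions with finite values.

A \defemph{language} on a set $D$ is a finite set $\mathcal D$ of functions $\rho\colon D^k\to\R$. An \defemph{instance} $I$ over $\mathcal D$ consists of a finite set $V$ of variables and a finite non-empty list of \defemph{constraints} $(\rho,\mathbf x,\sigma)$, where $\rho\in\mathcal D$ is $k$-ary, $\mathbf x\in V^k$, and $\sigma$ is a rational number written in binary.\footnote{In~\cite{FIK}, several scopes $\mathbf x$ and their weights $\sigma$ may be collected in one constraint. Infinite weights are also allowed, but they either have no effect or force the optimum to be $\infty$.} Its objective function and its optimum are
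\[
\Sol(I)(s)=\max_{(\rho,\mathbf x,\sigma)}\bigl(\rho(s(\mathbf x))-\sigma\bigr)
\qquad\text{and}\qquad
\Opt(I)=\inf_{s\colon V\to D}\Sol(I)(s).
\]
We call $I$ \defemph{unweighted} if every $\sigma$ is $0$. The \defemph{threshold problem} of $\mathcal D$ is to decide, given $I$ and a rational $\beta$, whether $\Opt(I)<\beta$.

An \defemph{$\Rbar$-valued polymorphism} of $\mathcal D$ is a pair $(f,\alpha)$, with $f\colon D^n\to D$ and $\alpha\in\R\cup\{\pm\infty\}$, such that
\[
\rho\bigl(f(\mathbf d_1,\dots,\mathbf d_n)\bigr)\leq\alpha+\sup_i\rho(\mathbf d_i)
\]
for every $k$-ary $\rho\in\mathcal D$ and all $\mathbf d_1,\dots,\mathbf d_n\in D^k$. Here $f$ is applied coordinatewise.

Three results of~\cite[Section~5]{FIK} are our point of departure. First, for finite $D$ the TVCSP is in P if $(f,0)$ is a polymorphism for some $f$ satisfying the Siggers identity $f(y,x,y,z)=f(x,y,z,x)$, and is NP-hard otherwise. This rests on the CSP dichotomy theorem~\cite{Bul,Zhu}. Second, for $D=\R$ a cost function is quasiconvex precisely when $(f,0)$ is a polymorphism for every weighted average $f$ of two arguments. Third, for rational linear functions on $\R$ the TVCSP is a linear program, and hence is in P. It is natural to ask whether polymorphisms also account for the last result. If so, it would extend to quasiconvex functions, or at least to convex functions that are easy to evaluate.

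\subsection{Our results}
We show that it does not extend in this way, without any complexity-theoretic assumption. Consider the functions $\ell_\pm(a,b,c)=\pm4(a+b-c)$ and
\[
\rho_\qq(a,b,c)=\sup_{t\in\Z}\frac{at^2+bt+c}{t^2+1},
\qquad
\rho_\ee(a,b,c)=\sup_{t\in\Z}\frac{a2^t+bt+c}{2^t-t}
\]
on $\R^3$. They are finite, convex, positively homogeneous and Lipschitz, and at rational points they can be evaluated to any precision in polynomial time. We form three languages from them and determine their complexity.
\begin{center}
\begin{tabular}{lll}
Language & Threshold problem & \\ \hline
$\Dl=\{\ell_+,\ell_-\}$ & in P & \cite{FIK}\\
$\Dq=\{\ell_+,\ell_-,\rho_\qq\}$ & PSPACE-complete & Theorem~\ref{thm:pspace}\\
$\De=\{\ell_+,\ell_-,\rho_\qq,\rho_\ee\}$ & Tower-complete & Theorem~\ref{thm:tower}
\end{tabular}
\end{center}
Tower-completeness is, as usual, with respect to elementary reductions. It implies that no tower of exponentials of fixed height bounds the running time of an algorithm for the problem.

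The three languages have \emph{exactly the same} $\Rbar$-valued polymorphisms (Proposition~\ref{prop:pol}); the factor $4$ in $\ell_\pm$ serves only this purpose. These include $(f,0)$ for the Siggers operation $f(x_1,x_2,x_3,x_4)=(x_1+x_2)/2$. Both lower bounds hold for unweighted instances, whose optimum is $0$ or $-\infty$, so they also apply to approximation within any finite additive error.

The function $\rho_\qq$ describes the cone of quadratic polynomials that are non-negative on $\Z$. Non-negativity on $\R$ would give the three-dimensional second-order cone. The discrete cone is still linearly isomorphic to its dual, and its facets perform division with remainder. These two properties let a convex program simulate integer arithmetic on very long numbers. For the matching upper bound, we show that whenever the corresponding second-order cone program is infeasible, a separating hyperplane tells us which integer $t$ matters in one of the constraints.

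\paragraph{Related work.}
CSPs on unrestricted infinite domains can have arbitrary complexity~\cite{BG}, so the interest of our examples lies in their convexity and their explicit form. Convex problems can also be hard because a single constraint of unbounded arity is hard to check, as with copositivity~\cite{MK}. Our constraints have three variables and are checked in polynomial time.

The strongest earlier lower bound that we know for a fixed convex language with easily checked constraints is due to Tarasov and Vyalyi~\cite{TV}. They reduce the comparison of numbers given by arithmetic circuits, or PosSLP, to semidefinite feasibility. PosSLP lies in the counting hierarchy~\cite{ABKM}, and B\"urgisser and Jindal~\cite{BJ} derive its NP-hardness under randomised reductions from a conjecture. We borrow two ideas from~\cite{TV}: a number is represented as a difference of monotonically computed numbers, and duality is used to bound such a number from the opposite side. That multiplication and integer division at unit cost capture PSPACE is a theorem of Bertoni, Mauri and Sabadini~\cite{BMS}. The convex hull of the integer points of a parabola is familiar from integer quadratic programming~\cite{BL}. Convex \emph{semialgebraic} constraints are studied by Bodirsky, Jonsson and von Oertzen~\cite{BJO}. We do not settle whether those can be NP-hard; see Remark~\ref{rem:semialg}.

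\paragraph{Outline.}
Section~\ref{sec:cones} describes the cones behind our languages and compares their polymorphisms. Section~\ref{sec:arith} simulates integer arithmetic by TVCSPs. Sections~\ref{sec:quad} and~\ref{sec:exp} determine the complexity of $\Dq$ and $\De$.

\section{Two cones and their polymorphisms}
\label{sec:cones}
In this section we collect the geometric facts used later. The dual of a cone $K$ is $K^*=\{y\mid y\cdot p\geq0\text{ for all }p\in K\}$, and its interior is $\inte K$.

\begin{definition}
Let $h$ be one of the functions $\qq(t)=t^2$ and $\ee(t)=2^t$. Put $\mu_t=(h(t),t,1)$, and identify $p=(a,b,c)\in\R^3$ with the function $p(t)=p\cdot\mu_t=ah(t)+bt+c$. Define
\begin{align*}
K_h&=\{\,p\mid p(t)\geq0\text{ for all }t\in\Z\,\},\\
K_{h,k}&=\{\,p\mid 0\leq p(k)\leq p(k-1)\text{ and }p(k)\leq p(k+1)\,\}\qquad(k\in\Z).
\end{align*}
Let $\nu_\qq=(1,0,1)$ and $\nu_\ee=(1,-1,0)$, and let $W_h$ be the closure of $\{\mu_t/\nu_h(t)\mid t\in\Z\}$.
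\end{definition}

Taking the closure adds only the \defemph{limit vectors}: $(1,0,0)$ for $h=\qq$, and $(1,0,0)$ and $(0,-1,0)$ for $h=\ee$. Every $w\in W_h$ satisfies $w\cdot\nu_h=1$ and $\|w\|_1\leq4$. For $h=\ee$ the latter amounts to $3\cdot2^t\geq|t|+4t+1$, which holds for all integers $t$. Thus $W_h$ is compact and $\rho_h(p)=\max_{w\in W_h}w\cdot p$. In particular, $\rho_h$ is convex, positively homogeneous and $4$-Lipschitz in the maximum norm. Moreover,
\begin{gather}
p\in\inte K_h\iff w\cdot p>0\text{ for all }w\in W_h,\label{eq:int}\\
\rho_h(p)\leq\beta\iff\beta\nu_h-p\in K_h,\qquad
\rho_h(p)<\beta\iff\beta\nu_h-p\in\inte K_h.\label{eq:level}
\end{gather}

Membership of a rational $p=(a,b,c)$ in $K_h$ is decidable in polynomial time. If $b=0$, the condition is $a,c\geq0$. Otherwise we need $a>0$, and also $b<0$ when $h=\ee$. It then suffices to test $p(t)\geq0$ at an integer nearest to $-b/2a$ for $h=\qq$, and at $t=\lceil\log_2(-b/a)\rceil$ for $h=\ee$. By \eqref{eq:level} and bisection, $\rho_h$ can be evaluated to any precision in polynomial time.

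\begin{proposition}
\label{prop:selfdual}
Let $h\in\{\qq,\ee\}$.
\begin{enumerate}
\item Each $K_{h,k}$ is contained in $K_h$ and has non-empty interior.
\item There is an invertible integer matrix $T_h$ with $T_hK_h^*=K_h$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $g_k(t)=(t-k)(t-k-1)$ if $h=\qq$, and $g_k(t)=2^{t-k}-(t-k)-1$ if $h=\ee$. In either case $g_k$ vanishes at $k$ and $k+1$ and is positive at all other integers. Evaluating at $k-1,k,k+1$ shows that the constant function $1$, $g_{k-1}$ and $g_k$ form a basis, and that every $p$ satisfies
\[
p=p(k)+\frac{p(k+1)-p(k)}{g_{k-1}(k+1)}\,g_{k-1}+\frac{p(k-1)-p(k)}{g_k(k-1)}\,g_k .
\]
So $K_{h,k}$ is the cone spanned by this basis, which proves clause~1.

Let $C\subseteq K_h$ be the closed convex cone generated by all $g_k$. It contains the constant function $1$, which is the limit of the vectors $g_k/k^2$ (for $\qq$) or $g_k/k$ (for $\ee$) as $k\to+\infty$. Hence $C$ contains every $K_{h,k}$. If $p\in\inte K_h$, then $p\geq\varepsilon\nu_h$ on $\Z$ for some $\varepsilon>0$. So $p$ attains its minimum over $\Z$ at some $k$, and $p\in K_{h,k}$. Taking closures gives $C=K_h$.

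On the other hand, $K_h^*$ is the closed convex cone generated by all $\mu_k$. The maps
\[
T_\qq(u,v,w)=(w,-2v-w,u+v),\qquad T_\ee(u,v,w)=(u,-w,-v-w)
\]
are invertible and send $\mu_k$ to $g_k$ and to $g_{-k}$, respectively. Clause~2 follows.
\end{proof}

\begin{example}
\label{ex:gates}
We shall compute with the convex functions
\[
Q(x)=\sup_{t\in\Z}\,(2tx-t^2),\qquad
G(x,y)=\sup_{t\in\Z}\,\bigl(2tx-t(t+1)y\bigr),\qquad
E(x)=\sup_{t\in\Z}\,2^t(x-t+1).
\]
They are finite and continuous, provided that $y>0$ in the case of $G$. Their epigraphs are given by
\begin{align*}
z\geq Q(x)&\iff(1,-2x,z)\in K_\qq,\\
z\geq G(x,y)&\iff(y,y-2x,z)\in K_\qq,\\
z\geq E(x)&\iff(z,-1,-x-1)\in K_\ee.
\end{align*}
By \eqref{eq:int}, a strict inequality on the left (with $y>0$) puts the vector on the right in the interior of its cone.

For an integer $x$ we have $Q(x)=x^2$ and $E(x)=2^x$, both attained at $t=x$. In the definition of $G$, passing from $t-1$ to $t$ adds $2(x-ty)$. So for integers $x\geq0$ and $y\geq1$, both $G(x,y)$ and $G(x+1,y)$ are attained at $t=\lfloor x/y\rfloor$. We obtain
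\begin{equation}
\label{eq:arith}
xy=\tfrac14\bigl(Q(x+y)-Q(x-y)\bigr),\qquad
\lfloor x/y\rfloor=\tfrac12\bigl(G(x+1,y)-G(x,y)\bigr),
\end{equation}
the first for all integers and the second for integers $x\geq0$, $y\geq1$.
\end{example}

We close this section by showing that polymorphisms cannot tell our languages apart. The proof uses Hyers' argument for the stability of additive maps~\cite{Hye}.

\begin{proposition}
\label{prop:pol}
The languages $\Dl$, $\Dq$ and $\De$ have the same $\Rbar$-valued polymorphisms. These include $(f,0)$ for every weighted average $f\colon\R^n\to\R$.
\end{proposition}
\begin{proof}
The second claim follows from convexity. For the first, let $(f,\alpha)$ be an $n$-ary polymorphism of $\Dl$; we show that it is one of $\rho_h$. The case $\alpha=\infty$ is trivial. Otherwise the finiteness of $\ell_+$ forces $n\geq1$ and $\alpha\in\R$. Put $\varepsilon=\alpha/4$. For $x,y\in\R^n$, apply the polymorphism inequality for $\ell_\pm$ to the triples $(x_i,y_i,x_i+y_i)$ and to the triples $(x_i,y_i,y_i)$. This gives
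\[
|f(x)+f(y)-f(x+y)|\leq\varepsilon,\qquad
\min_ix_i-\varepsilon\leq f(x)\leq\max_ix_i+\varepsilon .
\]
The numbers $2^{-j}f(2^jx)$ and $2^{-j-1}f(2^{j+1}x)$ therefore differ by at most $2^{-j-1}\varepsilon$. So they converge to a limit $g(x)$ with $|f(x)-g(x)|\leq\varepsilon$. The map $g$ is additive and satisfies $\min_ix_i\leq g(x)\leq\max_ix_i$. Hence it is linear, and is a weighted average. As $\rho_h$ is $4$-Lipschitz and convex,
\[
\rho_h\bigl(f(\mathbf d_1,\dots,\mathbf d_n)\bigr)
\leq4\varepsilon+\rho_h\bigl(g(\mathbf d_1,\dots,\mathbf d_n)\bigr)
\leq\alpha+\max_i\rho_h(\mathbf d_i).\qedhere
\]
\end{proof}

\section{TVCSPs and arithmetic via conic duality}
\label{sec:arith}
We first restate the threshold problem in a more flexible form.

\begin{definition}
A \defemph{strict system} in an unknown $x\in\R^d$ is a finite list of conditions $\lambda\cdot x>0$ and $Ax\in\inte K_h$, where $\lambda$ is a rational vector, $A$ is a rational $3\times d$ matrix and $h\in\{\qq,\ee\}$. It is \defemph{quadratic} if $K_\ee$ does not occur.
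\end{definition}

\begin{lemma}
\label{lem:strict}
The following constructions take polynomial time.
\begin{enumerate}
\item From an instance $I$ over $\De$ and a rational $\beta$, a strict system that is solvable if and only if $\Opt(I)<\beta$.
\item From a strict system, an unweighted instance $I$ over $\De$ with $\Opt(I)=-\infty$ if the system is solvable and $\Opt(I)=0$ otherwise.
\end{enumerate}
The same holds for $\Dq$ and quadratic strict systems.
\end{lemma}
\begin{proof}
For clause~1, introduce a variable $s_0>0$ and require $\rho(s(\mathbf x))<(\beta+\sigma)s_0$ for each constraint. By \eqref{eq:level} this is a strict system, and by homogeneity any solution can be scaled so that $s_0=1$.

For clause~2, note that the objective function of an unweighted instance is positively homogeneous. Its infimum is $-\infty$ if all the inequalities $\rho(s(\mathbf x))<0$ can be satisfied at once, and is $0$ otherwise. So we have to express a strict system by such inequalities, using auxiliary variables.

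Replace $Ax\in\inte K_h$ by
\[
\rho_h(u)<0\quad\text{and}\quad Ax+u\in\inte K_{h,0},
\]
where $u$ is a triple of new variables. The second condition consists of three strict linear inequalities. The two conditions imply $Ax=(Ax+u)+(-u)\in\inte K_h$. Conversely, if $Ax\in\inte K_h$, take $u=-Ax+\varepsilon p$ with $p\in\inte K_{h,0}$ and $\varepsilon>0$ small.

Next, write each strict linear inequality as $\lambda_1\cdot x<\lambda_2\cdot x$ with non-negative integer vectors $\lambda_1,\lambda_2$. Adding $2x_1$ to both sides, we may assume that each side has at least two summands. By repeated doubling, each side is computed from the variables by polynomially many additions. Introduce a variable for the result of each addition, using the same variable for the two final results. Replace an addition $w=u+v$ by $\ell_+(u,v,w)<0$ on the left side, and by $\ell_-(u,v,w)<0$ on the right side. These conditions imply $\lambda_1\cdot x<\lambda_2\cdot x$. If that inequality holds, they can be met by choosing the slacks small enough.
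\end{proof}

The next lemma tests a linear inequality at the least element of a convex set, even if the inequality has coefficients of both signs. It is here that Proposition~\ref{prop:selfdual}(2) is needed.

\begin{lemma}
\label{lem:least}
Let $\KK$ be a product of copies of $K_\qq$ and $K_\ee$, and let $F=\{x\mid Ax+b\in\KK\}$ with $A,b$ rational. Suppose that $Ax+b\in\inte\KK$ for some $x$, and that $F$ has a least element $x^*$ in the coordinatewise order. Given these data, without $x^*$, and rational $\lambda$ and $\gamma$, one can construct in polynomial time a strict system that is solvable if and only if $\lambda\cdot x^*>\gamma$. It is quadratic if $K_\ee$ is not a factor of $\KK$.
\end{lemma}
\begin{proof}
Write $\lambda=c'-c$, where all entries of the rational vectors $c,c'$ are positive. Both $c\cdot x$ and $c'\cdot x$ are minimised over $F$ at $x^*$. The points with $Ax+b\in\inte\KK$ are dense in $F$, so
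\[
c\cdot x^*=\inf\{\,c\cdot x\mid Ax+b\in\inte\KK\,\}.
\]
A conic program that is strictly feasible and bounded has the same value as its dual~\cite[Lecture~2]{BN}. Hence
\begin{equation}
\label{eq:dual}
c'\cdot x^*=\sup\{\,-b\cdot y\mid y\in\KK^*,\ A^{\top}y=c'\,\}.
\end{equation}

We claim that $A^\top y=c'$ for some $y\in\inte\KK^*$. Otherwise, separate $c'$ from the non-empty convex cone $A^\top(\inte\KK^*)$. This gives $r\neq0$ with $c'\cdot r\leq0$ and $y\cdot Ar\geq0$ for all $y\in\KK^*$. Then $Ar\in\KK$, so $x^*+r\in F$ and $r\geq0$. Thus $c'\cdot r>0$, a contradiction.

By the claim we may restrict \eqref{eq:dual} to $y\in\inte\KK^*$. Let $T$ be the block diagonal matrix with blocks $T_h$, so that $T\KK^*=\KK$. Then $\lambda\cdot x^*>\gamma$ if and only if there are $x,y$ with
\[
Ax+b\in\inte\KK,\qquad Ty\in\inte\KK,\qquad A^\top y=c',\qquad -b\cdot y-c\cdot x>\gamma .
\]
Eliminate the equations by Gaussian elimination, and multiply all constant terms by a new variable $x_0>0$. The result is a strict system.
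\end{proof}

\begin{definition}
An \defemph{arithmetic program} is a list of instructions, each producing an integer. The first produces $1$. Each later one applies $x+y$, $x-y$, $xy$ or $\lfloor x/y\rfloor$ to earlier values, division being applied only when $x\geq0$ and $y\geq1$. An \defemph{exponential program} may also apply $2^x$ when $x\geq0$. The \defemph{output} is the last value.
\end{definition}

\begin{proposition}
\label{prop:simulate}
From an arithmetic program one can construct in polynomial time an unweighted instance $I$ over $\Dq$ such that $\Opt(I)=-\infty$ if the output is positive, and $\Opt(I)=0$ otherwise. The same holds for exponential programs and $\De$.
\end{proposition}
\begin{proof}
By \eqref{eq:arith}, we can rewrite the program as a sequence of \emph{gates}
\[
v_i^*=\varphi_i\bigl(L_i(v_1^*,\dots,v_{i-1}^*)\bigr),\qquad\varphi_i\in\{Q,G,E\},
\]
where $L_i$ is a rational affine form, or a pair of such forms if $\varphi_i=G$. The output is an affine form in the $v_i^*$. All coefficients lie in $\frac14\Z$ and have polynomial bit length. The arguments of each gate are integers, those of a $G$-gate satisfy $x\geq0$ and $y\geq1$, and each $v_i^*$ is a non-negative integer. For arithmetic programs $E$ does not occur.

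Let $R$ be a positive integer of polynomial bit length that bounds the absolute values of the coefficients and constant terms of all $L_i$. For each gate take variables $r_i,m_i,z_i$, and use the abbreviations
\[
v_i=z_i-m_i,\qquad s_i=R\Bigl(1+\sum_{j<i}(z_j+m_j)\Bigr).
\]
Put $\psi_i=E$ if $\varphi_i=E$, and $\psi_i=Q$ otherwise. Let $F$ be defined by
\begin{equation}
\label{eq:F}
r_i\geq Q(s_i),\qquad m_i\geq\psi_i(r_i),\qquad
z_i-m_i\geq\varphi_i\bigl(L_i(v_1,\dots,v_{i-1})\bigr)\qquad\text{for all }i.
\end{equation}
By Example~\ref{ex:gates}, $F$ has the form $\{x\mid Ax+b\in\KK\}$. Define $x^*=(r_i^*,m_i^*,z_i^*)_i$ recursively by equality in \eqref{eq:F}. Its entries are non-negative integers, and $z_i^*-m_i^*=v_i^*$.

Now define a point recursively by leaving slack $\varepsilon>0$ in each inequality. If $\varepsilon$ is small, then by continuity the second argument of every $G$-gate stays positive. This point therefore satisfies $Ax+b\in\inte\KK$.

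We show that $x^*$ is the least element of $F$. Let $x\in F$, and assume inductively that $x\geq x^*$ on the variables of the gates before $i$. Put $S=s_i^*\geq1$ and $\Delta=s_i-s_i^*\geq0$. By the choice of $R$, each argument of gate $i$ has absolute value at most $S$ at $x^*$, and changes by at most $\Delta$ when we pass to $x$. Let $M=2^S$ if $\varphi_i=E$, and $M=4S^3$ otherwise. Taking $t=S$ in the supremum defining $Q(s_i)$, and $t=r_i^*=S^2$ in that defining $\psi_i(r_i)$, we get
\[
r_i\geq r_i^*+2S\Delta,\qquad m_i\geq m_i^*+M\Delta .
\]
At $x^*$, the supremum defining $\varphi_i$ is attained at some $t$ with $|t|\leq S$. The gradient of the corresponding affine function has $1$-norm at most $2S$ for $Q$, at most $2S+S(S+1)$ for $G$, and at most $2^S$ for $E$. In each case this is at most $M$. Hence
\[
z_i\geq m_i+v_i^*-M\Delta\geq m_i^*+v_i^*=z_i^*,
\]
which completes the induction.

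The output is a known affine function of $x^*$. Lemmas~\ref{lem:least} and~\ref{lem:strict} now give the required instance.
\end{proof}

\section{The quadratic language}
\label{sec:quad}
\subsection{Quantified formulas as arithmetic programs}
The following lemma is in substance due to Bertoni, Mauri and Sabadini~\cite{BMS}. We include a proof, since we need programs without branching.

\begin{lemma}
\label{lem:qbf}
From a closed prenex quantified Boolean formula one can construct in polynomial time an arithmetic program whose output is $1$ if the formula is true and $0$ otherwise.
\end{lemma}
\begin{proof}
Let $x_0,\dots,x_{n-1}$ be the variables, listed from the innermost quantifier outwards, and let $N=2^n\geq2$. A \emph{table} is a polynomial $f=\sum_{j<N}f_jX^j$ with all $f_j\in\{0,1\}$. We regard $f_j$ as a truth value at the assignment given by the binary digits of $j$.

The table of ``true'' is $U=\prod_{i<n}(1+X^{2^i})$. That of $x_i$ is obtained by replacing the $i$-th factor by $X^{2^i}$. Negation is $f\mapsto U-f$, and conjunction is the coefficientwise product. These operations give the table of the quantifier-free part. For $i=0,\dots,n-1$, replace the current table $f$ by its conjunction or disjunction with the \emph{shift} $X^{2^i}f\bmod X^N$, according as $x_i$ is universal or existential. After step $i$, every position whose digits $0,\dots,i$ are all $1$ holds the value of the formula with $x_0,\dots,x_i$ quantified. We thus have a sequence of polynomially many tables $f^{(1)},\dots,f^{(m)}$, and the answer is the coefficient of $X^{N-1}$ in $f^{(m)}$.

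Put $B_m=4$, $C_j=B_j^N$ and $B_{j-1}=C_j^{2N^2}$. The program computes these numbers by repeated squaring, and then computes $f^{(j)}(B_j)$ for $j=1,\dots,m$. Remainders are available, as $x\bmod y=x-y\lfloor x/y\rfloor$. At step $j$, write $B=B_j$ and $C=C_j$. An earlier table $f=f^{(i)}$ can be evaluated at any computed integer $Z$ with $2\leq Z\leq C^N$ by
\[
f(Z)=f(B_i)\bmod(B_i-Z),
\]
because $0\leq f(Z)<Z^N\leq C^{N^2}\leq B_i-Z$. Variables and negations are now immediate, and the value of a shift is $B^{2^i}f(B)\bmod B^N$. For the conjunction of $f$ and $g$, observe that
\[
f(BC)\,g(C^{N-1})\equiv\sum_{r<N}e_rC^r\pmod{C^N-1},
\qquad e_r=\sum_{i<N}f_i\,g_{(i-r)\bmod N}\,B^i .
\]
Since $0\leq e_r<C-1$, reducing the left side modulo $C^N-1$ and then modulo $C$ gives $e_0$, which is the required value. The output is $\lfloor f^{(m)}(4)/4^{N-1}\rfloor$.
\end{proof}

\subsection{An algorithm in polynomial space}
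In this subsection $h=\qq$. Let $K_\R\subseteq K_\qq$ be the cone of polynomials $at^2+bt+c$ that are non-negative on all of $\R$. Its dual is
\[
K_\R^*=\{\,(u,v,w)\mid u,w\geq0,\ v^2\leq uw\,\}.
\]
For $y=(u,v,w)\in K_\R^*$, put $\tau(y)=v/w$ if $w>0$, and $\tau(y)=0$ if $w=0$.

\begin{lemma}
\label{lem:locate}
Let $p\in K_\qq$ and $0\neq y\in K_\R^*$ satisfy $y\cdot p\leq0$. Then $p\in K_{\qq,k}$ for $k=\lfloor\tau(y)\rfloor$ or $k=\lceil\tau(y)\rceil$.
\end{lemma}
\begin{proof}
Write $p=(a,b,c)$, $y=(u,v,w)$ and $\tau=\tau(y)$. Note that $a\geq0$. If $w=0$, then $v=0$ and $u>0$, so $a=0$. Then $p$ is a non-negative constant and lies in $K_{\qq,0}$. If $w>0$, then $y\cdot p=w\,p(\tau)+(u-v^2/w)a$. Hence $p(\tau)\leq0\leq p(t)$ for all $t\in\Z$. By convexity, the minimum of $p$ over $\Z$ is attained at $\lfloor\tau\rfloor$ or $\lceil\tau\rceil$.
\end{proof}

We shall use two results on parallel computation. We state them in terms of space, by the standard simulation of parallel time~\cite{Bor}.
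\begin{enumerate}
\item[(R)] (Renegar~\cite[Theorems~1.1 and~1.2]{Ren}.) Consider prenex formulas over the ordered field $\R$ with a bounded number of quantifier blocks and polynomials of bounded degree. Let $n$ be the length of the formula without its coefficients, which are integers of at most $L$ bits. Sentences can be decided, and quantifiers eliminated, in space polynomial in $n+\log L$. The number and the degrees of the resulting polynomials are at most $2^{n^{O(1)}}$, and their integer coefficients have at most $L\cdot2^{n^{O(1)}}$ bits.
\item[(N)] (Neff~\cite{Nef}.) All complex roots of a non-zero integer polynomial, given by its list of coefficients, can be approximated within $1/2$ in polylogarithmic space.
\end{enumerate}

\begin{proposition}
\label{prop:inpspace}
The following problem is in PSPACE. Given a polyhedron $P_0\subseteq\R^d$, described by rational inequalities, and rational affine maps $p_1,\dots,p_m\colon\R^d\to\R^3$, decide whether some $x\in P_0$ satisfies $p_j(x)\in K_\qq$ for all $j$.
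\end{proposition}
\begin{proof}
A \emph{state} is a pair $(P,J)$ of a polyhedron and a subset of $\{1,\dots,m\}$. The initial state is $(P_0,\{1,\dots,m\})$. A \emph{move} $(j,k)$, with $j\in J$ and $k\in\Z$, removes $j$ from $J$ and adds to $P$ the three linear inequalities expressing $p_j(x)\in K_{\qq,k}$. A state is \emph{accepting} if some $x\in P$ has $p_j(x)\in K_\R$ for all $j\in J$. Since $K_\R$ and all $K_{\qq,k}$ are contained in $K_\qq$, an accepting state can be reached only if the input has a solution.

Conversely, fix a solution $\bar x$, and let $(P,J)$ be a non-accepting state with $\bar x\in P$. Then $J\neq\emptyset$, and the non-empty convex set $\{(p_j(x))_{j\in J}\mid x\in P\}$ is disjoint from the cone $K_\R^J$. Separating them, we obtain $y=(y_j)_{j\in J}$ with
\begin{equation}
\label{eq:sep}
y_j=(u_j,v_j,w_j)\in K_\R^*,\qquad
\sum_{j\in J}(u_j+w_j)=1,\qquad
\sum_{j\in J}y_j\cdot p_j(x)\leq0\ \text{ for all }x\in P.
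\end{equation}
These conditions define a closed convex set; let $y$ be its unique point of least Euclidean norm. Some $j$ has $y_j\neq0$ and $y_j\cdot p_j(\bar x)\leq0$. By Lemma~\ref{lem:locate}, a move $(j,k)$ with $|k-\tau(y_j)|<1$ keeps $\bar x$ in the polyhedron. So at most $m$ moves of this kind lead to an accepting state.

The integers $k$ may have exponentially many digits, but we can give them short names. Let $n$ be the input length, and let $L$ bound the bit length of the coefficients of the current state and of the $p_j$. The set $\{\tau(y_j)\}$ is defined by a formula saying that there is a $y$ that satisfies \eqref{eq:sep}, has the given value of $\tau(y_j)$, and is such that every $y'$ of smaller norm violates \eqref{eq:sep}. This formula has three quantifier blocks, bounded degree and, apart from its coefficients, length $n^{O(1)}$. Apply (R). A quantifier-free formula defining a single real number must contain a non-zero polynomial that vanishes there. By (N), we can therefore specify $k$ by the index of a polynomial, the index of one of its approximate roots, and a bounded offset from the rounded real part of that root.

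Thus each required move has a name of $n^{O(1)}$ bits. From a state and a name, the next state is computed in space polynomial in $n+\log L$. By Cauchy's bound on roots, its coefficients have at most $L\cdot2^{n^{O(1)}}$ bits. Hence $L\leq2^{n^{O(1)}}$ along every sequence of at most $m$ named moves.

The algorithm enumerates all sequences of at most $m$ names, discarding those with an index out of range. For each sequence it tests by (R) whether the final state is accepting. Intermediate states are not stored: each bit is recomputed when it is needed. The recursion has depth $O(m)$, and each level uses polynomial space.
\end{proof}

Combining the above, we obtain our first main result.

\begin{theorem}
\label{thm:pspace}
The threshold problem of $\Dq$ is PSPACE-complete under polynomial-time many-one reductions. It is PSPACE-hard to distinguish $\Opt(I)=-\infty$ from $\Opt(I)=0$ for unweighted instances $I$ over $\Dq$.
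\end{theorem}
\begin{proof}
Truth of quantified Boolean formulas is PSPACE-complete~\cite{SM}, so hardness follows from Lemma~\ref{lem:qbf} and Proposition~\ref{prop:simulate}. For membership, Lemma~\ref{lem:strict} gives a quadratic strict system. By scaling, its conditions $\lambda\cdot x>0$ and $Ax\in\inte K_\qq$ can be replaced by $\lambda\cdot x\geq1$ and $Ax-\nu_\qq\in K_\qq$ without affecting solvability. Now apply Proposition~\ref{prop:inpspace}.
\end{proof}

The proof reduces the threshold problem to the problem of Proposition~\ref{prop:inpspace}, so it also yields the following.

\begin{corollary}
It is PSPACE-complete to decide the solvability over $\R$ of a finite system of rational linear inequalities together with constraints of the form ``$at^2+bt+c\geq0$ for all $t\in\Z$'', where $a,b,c$ are among the unknowns.
\end{corollary}

\section{The exponential language}
\label{sec:exp}
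Let $\tow(0)=1$ and $\tow(n+1)=2^{\tow(n)}$. The class \defemph{Tower} consists of the problems decidable in time $\tow(e(n))$ for some elementary function $e$. Completeness refers to many-one reductions in elementary time, and a Tower-hard problem has no elementary-time algorithm~\cite{Sch}.

We begin with the upper bound. By separation and Carath\'eodory's theorem, a compact set $Z\subseteq\R^d$ satisfies exactly one of the following:
\begin{equation}
\label{eq:gordan}
\begin{minipage}{0.8\textwidth}
some $x$ has $z\cdot x>0$ for all $z\in Z$; or\\
$0$ is a convex combination of at most $d+1$ points of $Z$.
\end{minipage}
\end{equation}
Define the \defemph{rows} of a strict system as follows. A condition $\lambda\cdot x>0$ has the row $\lambda$. A condition $Ax\in\inte K_h$ has the rows $A^\top\mu_t$ for $t\in\Z$, and $A^\top w$ for the limit vectors $w$ of $W_h$. A \defemph{certificate} is an expression of $0$ as a non-empty finite sum of positive multiples of rows. Its \defemph{height} is the largest $|t|$ that it uses, or $0$ if it uses none. By \eqref{eq:int} and \eqref{eq:gordan}, a strict system is unsolvable if and only if it has a certificate, and then it has one with at most $d+1$ terms.

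\begin{lemma}
\label{lem:height}
An unsolvable strict system of length $n$ has a certificate of height at most $\tow(n^{O(1)})$.
\end{lemma}
\begin{proof}
We may assume $n\geq d+1$, and take a certificate with at most $n$ terms. Let $H_0=4$ and $H_{i+1}=2^{(nH_i)^c}$, where $c$ is a constant chosen below. For some $i\leq n$, no term has $H_i<|t|\leq H_{i+1}$. Call the terms with $|t|>H_{i+1}$ \emph{far}. We shall replace them by terms of bounded height.

For a far term $A^\top(m\mu_t)$, the three coordinates of $m\mu_t$ are non-zero. One of them, the \emph{dominant} one, exceeds the other two in absolute value by a factor of at least $|t|$. It is the first coordinate, except when $h=\ee$ and $t<0$, in which case it is the second.

For each far term, keep the signs of these three coordinates and regard their absolute values as unknowns. For each other term, regard its multiplier as an unknown. The requirement that the terms sum to $0$ defines a polyhedral cone in a non-negative orthant of dimension at most $3n$. Its equations have bit length polynomial in $nH_i$. By Cramer's rule, if $c$ is large enough, the cone is generated by non-negative integer vectors with entries at most $H_{i+1}/3n$. By Carath\'eodory's theorem, our certificate corresponds to a point
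\[
\theta_1g_1+\dots+\theta_rg_r,\qquad\theta_1\geq\dots\geq\theta_r>0,\quad 1\leq r\leq3n,
\]
where the $g_l$ are non-zero generators of this kind.

Fix a far term, and let $l$ be the first index for which $g_l$ is non-zero on its three unknowns. Its dominant coordinate has absolute value at most $H_{i+1}\theta_l$. If $g_l$ were non-zero on a non-dominant coordinate, that coordinate would have absolute value at least $\theta_l$, contrary to $|t|>H_{i+1}$. So $g_l$ contributes only to the dominant coordinate. In particular $l<r$.

Now replace the coefficients by $\theta'_r=1$ and $\theta'_j=2^{4H_{i+1}\theta'_{j+1}}$ for $j<r$. This gives a point of the same cone with the same support. Our far term becomes $A^\top(u,v,w)$ for an integer vector $(u,v,w)$. With $Z=H_{i+1}\theta'_{l+1}$, its non-dominant coordinates have absolute values in $[1,Z]$, and its dominant coordinate has absolute value at least $2^{4Z}$. There are two cases.
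\begin{itemize}
\item If $u$ is dominant, let $k=\lfloor v/w\rfloor$, so that $|k|\leq Z$. Some non-negative combination of $\mu_k$ and $\mu_{k+1}$ has last two coordinates $v,w$. Its first coordinate is at most $Z\max\{(Z+1)^2,2^{Z+1}\}\leq u$. Adding a non-negative multiple of the limit vector $(1,0,0)$ gives $(u,v,w)$.
\item If $v$ is dominant, then $h=\ee$ and $v<0$. Let $k=\lfloor\log_2(u/w)\rfloor$, so that $|k|\leq Z$. Some non-negative combination of $\mu_k$ and $\mu_{k+1}$ has first coordinate $u$ and last coordinate $w$. Its second coordinate is at least $-Z^2\geq v$. Adding a non-negative multiple of the limit vector $(0,-1,0)$ gives $(u,v,w)$.
\end{itemize}
Doing this for every far term yields a certificate of height at most $H_{i+1}\theta'_1+1$. This number is at most $\tow(n^{O(1)})$.
\end{proof}

For the lower bound we use a theorem of Mazzanti~\cite{Maz} (see also Marchenkov~\cite{Mar}): every Kalm\'ar elementary function on the natural numbers is given by a term built from variables, constants, $x+y$, $x\bmod y$, $x^2$ and $2^x$. Such a term is evaluated by an exponential program. The convention for $x\bmod0$ causes no difficulty, since $\lfloor1/(y+1)\rfloor$ is the indicator of $y=0$.

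\begin{theorem}
\label{thm:tower}
The threshold problem of $\De$ is Tower-complete. It is Tower-hard to distinguish $\Opt(I)=-\infty$ from $\Opt(I)=0$ for unweighted instances $I$ over $\De$. In particular, no algorithm does so in elementary time.
\end{theorem}
\begin{proof}
For membership, pass to a strict system by Lemma~\ref{lem:strict}. List its rows up to the height given by Lemma~\ref{lem:height}, and search for a certificate by linear programming.

For hardness, let a Turing machine $M$ run in time $\tow(e(n))$, with $e$ elementary. Let $\chi(x,T)$ be $1$ if $M$ accepts the word with binary code $x$ within $T$ steps, and $0$ otherwise. The function $\chi$ is Kalm\'ar elementary, and so is given by a fixed term as above. Given a word of length $n$, write an exponential program that builds its code $x$ by doubling and adding $1$, builds $T=\tow(e(n))$ by $e(n)$ exponentiations, and outputs $\chi(x,T)$. This takes elementary time. Proposition~\ref{prop:simulate} completes the reduction.
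\end{proof}

We end with two remarks on the features of our examples that the lower bounds rely on.

\begin{remark}
The unbounded domain is needed for the hardness of approximation. For an instance over $\De$, the function $\Sol(I)$ is convex and Lipschitz and can be evaluated to any precision in polynomial time. Given $B$ and $\varepsilon>0$ in binary, the ellipsoid method therefore approximates its minimum over $[-B,B]^V$ within $\varepsilon$ in polynomial time~\cite[Section~4.3]{GLS}. The infinite range of $t$ is needed as well. If $t$ is restricted to a fixed finite set in the definitions of $\rho_\qq$ and $\rho_\ee$, every instance becomes a linear program.
\end{remark}

\begin{remark}
\label{rem:semialg}
The functions $\rho_\qq$ and $\rho_\ee$ are not semialgebraic, because the convex hull of $W_h$ has a countably infinite set of extreme points. Suppose instead that a language consists of finite, convex, positively homogeneous functions that are semialgebraic over $\mathbb Q$. Each of them is the support function of a fixed compact semialgebraic set. After homogenising as in Lemma~\ref{lem:strict}, the alternative \eqref{eq:gordan} expresses $\Opt(I)\geq\beta$ by an existential sentence over $\R$ of polynomial length. The statement $\Opt(I)<\beta$ is such a sentence by definition. So the threshold problem and its complement both lie in the class $\exists\R$ of problems reducible to the existential theory of the reals, as is the case for semidefinite feasibility by Ramana's duality theory~\cite{Ram}. An NP-hard language of this kind would give $\mathrm{coNP}\subseteq\exists\R$, and a PSPACE-hard one would give $\exists\R=\mathrm{PSPACE}$.
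\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{ABKM} E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen and P.~B.~Miltersen (2009): \emph{On the complexity of numerical analysis}. SIAM J. Comput. 38, pp.~1987--2006.
\bibitem{BN} A.~Ben-Tal and A.~Nemirovski (2001): \emph{Lectures on Modern Convex Optimization}. SIAM.
\bibitem{BMS} A.~Bertoni, G.~Mauri and N.~Sabadini (1985): \emph{Simulations among classes of random access machines and equivalence among numbers succinctly represented}. Ann. Discrete Math. 25, pp.~65--90.
\bibitem{BG} M.~Bodirsky and M.~Grohe (2008): \emph{Non-dichotomies in constraint satisfaction complexity}. In: ICALP 2008, pp.~184--196.
\bibitem{BJO} M.~Bodirsky, P.~Jonsson and T.~von Oertzen (2012): \emph{Essential convexity and complexity of semi-algebraic constraints}. Log. Methods Comput. Sci. 8(4).
\bibitem{Bor} A.~Borodin (1977): \emph{On relating time and space to size and depth}. SIAM J. Comput. 6, pp.~733--744.
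\bibitem{Bul} A.~A.~Bulatov (2017): \emph{A dichotomy theorem for nonuniform CSPs}. In: FOCS 2017, pp.~319--330.
\bibitem{BL} S.~Burer and A.~N.~Letchford (2014): \emph{Unbounded convex sets for non-convex mixed-integer quadratic programming}. Math. Program. 143, pp.~231--256.
\bibitem{BJ} P.~B\"urgisser and G.~Jindal (2024): \emph{On the hardness of PosSLP}. In: SODA 2024.
\bibitem{FIK} S.~Fujii, Y.~Iwamasa and K.~Kimura (2021): \emph{Quantaloidal approach to constraint satisfaction}. In: ACT 2021. arXiv:2107.01778.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver (1988): \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\bibitem{Hye} D.~H.~Hyers (1941): \emph{On the stability of the linear functional equation}. Proc. Natl. Acad. Sci. USA 27, pp.~222--224.
\bibitem{Mar} S.~S.~Marchenkov (2007): \emph{Superpositions of elementary arithmetic functions}. J. Appl. Ind. Math. 1, pp.~351--360.
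\bibitem{Maz} S.~Mazzanti (2002): \emph{Plain bases for classes of primitive recursive functions}. Math. Log. Q. 48, pp.~93--104.
\bibitem{MK} K.~G.~Murty and S.~N.~Kabadi (1987): \emph{Some NP-complete problems in quadratic and nonlinear programming}. Math. Program. 39, pp.~117--129.
\bibitem{Nef} C.~A.~Neff (1994): \emph{Specified precision polynomial root isolation is in NC}. J. Comput. System Sci. 48, pp.~429--463.
\bibitem{Ram} M.~V.~Ramana (1997): \emph{An exact duality theory for semidefinite programming and its complexity implications}. Math. Program. 77, pp.~129--162.
\bibitem{Ren} J.~Renegar (1992): \emph{On the computational complexity and geometry of the first-order theory of the reals, Parts I--III}. J. Symbolic Comput. 13, pp.~255--352.
\bibitem{Sch} S.~Schmitz (2016): \emph{Complexity hierarchies beyond Elementary}. ACM Trans. Comput. Theory 8(1), Article~3.
\bibitem{SM} L.~J.~Stockmeyer and A.~R.~Meyer (1973): \emph{Word problems requiring exponential time}. In: STOC 1973, pp.~1--9.
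\bibitem{TV} S.~P.~Tarasov and M.~N.~Vyalyi (2008): \emph{Semidefinite programming and arithmetic circuit evaluation}. Discrete Appl. Math. 156, pp.~2070--2078.
\bibitem{Zhu} D.~Zhuk (2020): \emph{A proof of the CSP dichotomy conjecture}. J. ACM 67(5), Article~30.
\end{thebibliography}

\end{document}
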